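\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\title{On the approximation ratio of balanced and sparsest cuts for Dasgupta's objective on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Balanced and sparsest cuts on trees}
\institute{}

\newcommand{\DC}{\mathsf{DC\text{-}value}}
\newcommand{\waste}{\mathsf{waste}}
\newcommand{\forced}{\mathsf{forced}}
\newcommand{\debt}{\mathsf{debt}}

\begin{document}

\maketitle

\begin{abstract}
A tree can be clustered hierarchically by repeatedly deleting a most balanced edge. H{\o}gemo, Bergougnoux, Brandes, Paul and Telle proved that this approximates Dasgupta's objective within a factor of $2$, and conjectured that the true ratio is $1+O(1/\log n)$. H{\o}gemo later lowered the factor to $3/2$, which is tight when vertices carry weights. We prove that on unweighted trees the ratio is at most $6/5$. We also refute the conjecture, with arbitrarily large trees on which the ratio exceeds $1.08$. When edges carry weights, the corresponding algorithm deletes a sparsest cut. We show that its approximation ratio on trees is exactly $4$, where the previous bound was $27/4$.
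\end{abstract}

\section{Introduction}

A hierarchical clustering divides a data set again and again until only single items remain. Dasgupta~\cite{Das16} turned the choice of such a hierarchy into an optimization problem. Each edge of a similarity graph is charged its weight times the size of the smallest cluster containing both of its ends, and the total charge, the $\DC$, is to be minimized. He proposed to split every cluster along a sparsest cut. With exact sparsest cuts, this algorithm is within a factor of $8$ of the optimum by the analysis of Charikar and Chatziafratis~\cite{CC17}, and within $27/4$ by that of Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu~\cite{CKMM19}.

In an unweighted tree, a sparsest cut is an edge whose two sides are as equal as possible. H{\o}gemo, Bergougnoux, Brandes, Paul and Telle~\cite{HBBPT21} proved that the resulting \emph{balanced cut algorithm} is a $2$-approximation. They also gave caterpillars on which it misses the optimum by a factor tending to $1$, and conjectured that its ratio on $n$-vertex trees is $1+O(1/\log n)$.

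The same algorithm is the greedy strategy for average-case search in a vertex-weighted tree. In that setting Cicalese, Jacobs, Laber and Molinaro~\cite{CJLM11,CJLM14} obtained the upper bounds $2$ and $1.62$ and the lower bound $3/2$, as well as an approximation scheme for trees of bounded degree. H{\o}gemo~\cite{Hog24} proved the matching upper bound $3/2$ and showed that the algorithm can be run in $O(n\log n)$ time. To our knowledge, no better guarantee has been published for unweighted trees. For trees with edge weights, H{\o}gemo points out that the true ratio of the sparsest cut algorithm is unknown. The recent overview by Szyfelbein~\cite{Szy26} lists $27/4$ for this case; that paper also gives a $(4+\varepsilon)$-approximation for search with vertex queries, by a different algorithm based on separators.

Our results are shown in Table~\ref{tab:results}. The main one is that the balanced cut algorithm is a $6/5$-approximation on unweighted trees, however ties are broken. Vertex weights are therefore essential for the lower bound $3/2$. The situation is different when one deletes centroid vertices instead of balanced edges: Berendsohn, Golinsky, Kaplan and Kozma~\cite{BGKK23} showed that this has ratio $2$ both with and without weights.

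\begin{table}[t]
\centering
\caption{The worst-case ratio of recursive sparsest cuts on trees, as $n\to\infty$.}
\label{tab:results}
\begin{tabular}{|l||c|c|c|}
\hline
\textbf{input tree} & \textbf{earlier upper bound} & \textbf{new upper bound} & \textbf{new lower bound}\\\hline\hline
unweighted & $2$ \cite{HBBPT21}, \ $3/2$ \cite{Hog24} & $6/5$ & $105/97$\\\hline
edge-weighted & $8$ \cite{CC17}, \ $27/4$ \cite{CKMM19} & $4$ & $4$\\\hline
\end{tabular}
\end{table}

The proof of the bound $6/5$ starts from the classical entropy bound, by which every clustering costs $n\log_2 n$ plus a penalty for each uneven split. Entropy is a standard tool for greedy decision trees; see Li, Liang and Mussmann~\cite{LLM20}, who treat even and uneven splits separately. We show that the subtrees below each vertex force a penalty on every clustering, and that these penalties add up over all vertices. The algorithm can pay more than this at a vertex only because of the branch leading to its parent and branches that have already been cut into. It cuts into a branch only when that branch holds half of the current cluster, and this allows us to charge the difference to earlier splits.

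Section~\ref{sec:prelim} contains the definitions and some inequalities for the penalty function. Section~\ref{sec:unweighted} treats unweighted trees, first the upper bound and then the counterexample to the conjecture. Section~\ref{sec:weighted} gives the matching bounds for edge-weighted trees. We do not determine the exact ratio for unweighted trees, which lies between $1.082$ and $1.2$.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ is a tree on $n$ vertices with positive edge weights $w$. It is \emph{unweighted} if $w\equiv1$. A set of vertices is \emph{connected} if it induces a subtree. We write $\log$ for the binary logarithm and $x^+$ for $\max\{x,0\}$.

\begin{definition}[Clustering tree, $\DC$]
A \emph{clustering tree} of $G$ is a rooted full binary tree $T$ whose leaves are the vertices of $G$. We identify each node with the set of leaves below it, and call this set a \emph{cluster}. If $S_e$ is the smallest cluster containing both ends of the edge $e$, then
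\[\DC(G,T)=\sum_{e\in E(G)}w(e)\,|S_e|.\]
The minimum over all $T$ is $\DC(G)$.
\end{definition}

If all clusters are connected, then $T$ is an \emph{edge partition tree} (EPT). In an EPT, each cluster $S$ with $|S|\ge2$ is \emph{split} into two \emph{sides} by deleting one edge $e$, at a cost of $w(e)|S|$. The following fact is shown in~\cite{HBBPT21} for unweighted graphs.

\begin{lemma}\label{lem:ept}
Some optimal clustering tree of $G$ is an EPT.
\end{lemma}
\begin{proof}
Given a clustering tree, form an EPT by deleting the edges in non-increasing order of $|S_e|$. When $e$ is deleted, all edges leaving $S_e$ are already gone. So the component that is split lies inside $S_e$.
\qed\end{proof}

The \emph{waste} of a split of $S$ into sides of sizes $a$ and $b$ is
\[\waste(S)=(a+b)-(a+b)\log(a+b)+a\log a+b\log b\ \ge\ 0.\]
Summed over all splits, the logarithmic terms telescope. For every EPT $T$ of an unweighted tree we therefore have
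\begin{equation}\label{eq:entropy}
\DC(G,T)=n\log n+\sum_S\waste(S).
\end{equation}

Let $\psi(k)=k-k\log k+(k-1)\log(k-1)$ for real $k\ge2$, and $\psi(k)=0$ for $k\le2$. For $k\ge2$ we have $\psi'(k)=1+\log(1-1/k)$. Hence $\psi$ is convex and $0\le\psi'\le1$. For $a>0$ and $b\ge0$ put
\[R(a,b)=a\,\psi(1+b/a)=\int_0^b\psi'(1+t/a)\,dt.\]
If $a\le b$, this is the waste of a split into sizes $a$ and $b$. If $a\ge b$, it is $0$. The integral shows that $R$ is non-increasing in $a$, non-decreasing in $b$, and satisfies
\begin{equation}\label{eq:super}
R(a,b)+R(a,b')\le R(a,b+b').
\end{equation}
For a multiset $X$ of positive numbers $s_1\ge\dots\ge s_k$, define
\[F(X)=\sum_{i=1}^kR(s_i,\,s_{i+1}+\dots+s_k),\qquad N_X(\tau)=|\{i: s_i>\tau\}|.\]

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item[(a)] If the elements of $X$ are listed in any other order, the corresponding sum is at least $F(X)$.
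\item[(b)] Let $s\in X$ and $K=\frac1s\sum_{x\in X}\min\{x,s\}=\frac1s\int_0^sN_X(\tau)\,d\tau$. Then
\[F(X)-F(X-s)\le s\,\psi(K)\le\int_0^s\psi(N_X(\tau))\,d\tau.\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $y$ directly precedes $x\ge y$, and that the elements after $x$ sum to $z$. Exchanging $x$ and $y$ does not increase the sum, because
\begin{align*}
R(x,y+z)-R(x,z)&=\int_z^{z+y}\psi'(1+t/x)\,dt\\
&\le\int_z^{z+x}\psi'(1+t/y)\,dt=R(y,x+z)-R(y,z).
\end{align*}

(b) In sorted order, let $x_u\ge\dots\ge x_1$ be the elements before $s$, and let the elements after $s$ sum to $z$. Removing $s$ deletes the term $R(s,z)$ and lowers the term of $x_i$ by
\begin{align*}
\int_0^s\psi'\Big(1+\frac{x_{i-1}+\dots+x_1+z+t}{x_i}\Big)dt
&\le\int_0^s\psi'\Big(i+\frac{z+t}{s}\Big)dt\\
&=R(s,z+is)-R(s,z+(i-1)s).
\end{align*}
The total decrease is at most $R(s,z+us)=s\psi(K)$. The second inequality is Jensen's.
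\qed\end{proof}

We will compare $\psi$ with two auxiliary quantities. Let $\kappa(N)=N$ for $N\in\{0,1,2\}$ and $\kappa(N)=3+4+\dots+N$ for integers $N\ge3$. Extended linearly between consecutive integers, $\kappa$ is convex. Let $\lambda_d=(2^{d-1}-1)/4$ for $d\ge1$, and $\lambda_d=0$ for $d\le0$.

\begin{lemma}\label{lem:num}
\begin{enumerate}
\item[(a)] For every real $K\ge2$ we have $\psi(K)+\frac14\le\frac16\kappa(K)$.
\item[(b)] For all integers $z,m\ge0$ we have
\[\psi(z+1)+\dots+\psi(z+m)\le\tfrac16\kappa(z+m)+\lambda_mz+\lambda_{m-1}(m-3)^+.\]
\end{enumerate}
\end{lemma}
\begin{proof}
The table gives $\kappa(N)$ and upper bounds on $\psi(N)$. Its last two rows are the resulting lower bounds on the right side of (b) minus the left side, for $z=N-m$.
\[
\begin{array}{c|ccccccccccc}
N&3&4&5&6&7&8&9&10&11&12&13\\\hline
\kappa(N)&3&7&12&18&25&33&42&52&63&75&88\\
\psi(N)&\ 0.25\ &\ 0.76\ &\ 1.40\ &\ 2.10\ &\ 2.86\ &\ 3.66\ &\ 4.48\ &\ 5.32\ &\ 6.17\ &\ 7.04\ &\ 7.92\\\hline
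m=2&0.50&0.65&0.59&0.50&0.45&0.48&0.61&0.86&1.26&1.79&2.45\\
m=3&0.25&0.90&1.09&0.99&0.80&0.63&0.50&0.45&0.53&0.72&1.03
\end{array}
\]

(a) Since $\psi$ is convex and $\kappa$ is linear between integers, it suffices to consider integers $K$. The case $K=2$ reads $\frac14\le\frac13$, and the table covers $K=3,4,5$. From $K-1$ to $K\ge6$, the left side grows by at most $1$ and the right side by $K/6$.

(b) Let $N=z+m$. The claim is trivial if $m=0$ or $N\le2$, and for $m=1$ it follows from (a). For $m\in\{2,3\}$ the table covers $N\le13$. From $N-1$ to $N\ge14$, the left side grows by $\psi(N)-\psi(N-m)\le m$ and the right side by $N/6+\lambda_m\ge m$.

For $m\ge4$ we use induction on $m$. By $\psi(z+1)\le z$ and the claim for $(z+1,m-1)$, the left side is at most
\[z+\tfrac16\kappa(N)+\lambda_{m-1}(z+1)+\lambda_{m-2}(m-4).\]
This is at most the right side, as $\lambda_{m-1}+1\le\lambda_m$ and $\lambda_{m-2}\le\lambda_{m-1}$.
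\qed\end{proof}

\section{Balanced Cuts in Unweighted Trees}\label{sec:unweighted}

In this section $G$ is unweighted. We root $G$ at an arbitrary vertex and write $V_u$ for the set of descendants of $u$ in $G$, including $u$. For a vertex $v$, let $X_v$ be the multiset consisting of the sizes $|V_u|$ for the children $u$ of $v$, together with one element $1$ that stands for $v$ itself. Our first lemma strengthens the entropy bound by one term for each vertex.

\begin{lemma}\label{lem:lower}
$\DC(G)\ge n\log n+\sum_{v\in V(G)}F(X_v)$.
\end{lemma}
\begin{proof}
Let $T$ be an optimal EPT. For a split cluster $S$, let $\alpha_S$ be the size of the side containing the lower end of the deleted edge, and $\beta_S$ the size of the other, upper, side. Then $R(\alpha_S,\beta_S)\le\waste(S)$.

Fix a vertex $v$ and follow the clusters containing $v$ downwards in $T$. For each child $u$ of $v$, consider the first of these clusters whose split deletes $vu$ or an edge inside $V_u$. Number the children $u_1,\dots,u_k$ in the order in which their clusters $S_1,\dots,S_k$ occur, and put
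\[W(v,S_i)=\{v\}\cup V_{u_{i+1}}\cup\dots\cup V_{u_k}.\]
No split above $S_i$ has deleted an edge inside this connected set, so it lies in the upper side of $S_i$. The lower side of $S_i$ lies in $V_{u_i}$. By Lemma~\ref{lem:F}(a) and the monotonicity of $R$,
\[F(X_v)\le\sum_{i=1}^kR\big(|V_{u_i}|,|W(v,S_i)|\big)\le\sum_{i=1}^kR\big(\alpha_{S_i},|W(v,S_i)|\big).\]

Now fix $S$. The vertices $v$ for which $W(v,S)$ is defined lie on the path from the deleted edge to the root of $G$. If $v$ is above $v'$ on this path, then $W(v,S)$ avoids $V_{v'}\supseteq W(v',S)$. So the sets $W(v,S)$ are pairwise disjoint, and \eqref{eq:super} gives
\[\sum_vR(\alpha_S,|W(v,S)|)\le R(\alpha_S,\beta_S)\le\waste(S).\]
Summing over $S$ and using \eqref{eq:entropy} proves the lemma.
\qed\end{proof}

An EPT is a \emph{balanced clustering} if each split makes the smaller side as large as possible. Fix a balanced clustering $\hat T$. From now on, clusters are those of $\hat T$. Name the sides of each split $A$ and $B$ so that $|A|\le|B|$, breaking ties arbitrarily. The end of the deleted edge that lies in $B$ is the \emph{center} of the split. For $v\in S$, the \emph{branches} at $v$ in $S$ are the vertex sets of the components of $G[S]-v$.

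\begin{lemma}\label{lem:center}
Let the split of $S$ have sides $A,B$ and center $c$. Then $A$ is a largest branch at $c$. For every other $v\in S$, the branch at $v$ that contains $c$ has size at least $|S|/2$, and it is the only branch at $v$ that the split changes.
\end{lemma}
\begin{proof}
Any other branch $A'$ at $c$ has $|S\setminus A'|>|A|$. If also $|A'|>|A|$, cutting off $A'$ would be more balanced. For $v\ne c$, the complement of the branch containing $c$ is connected and avoids $c$. It thus lies in a branch at $c$ and has size at most $|A|\le|S|/2$. The last claim holds because the deleted edge is incident with $c$.
\qed\end{proof}

A branch at $v$ is \emph{clean} if it equals $V_u$ for a child $u$ of $v$, and \emph{dirty} otherwise. Thus the branch containing the parent of $v$ is dirty, and so is every branch that has lost a vertex. For $v\in S$ we use three parameters:
\begin{itemize}
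\item $d(v,S)$ is the number of dirty branches at $v$;
\item $I(v,S)$ is $1$ plus the total size of the clean branches at $v$;
\item $J(v,S)$ is the total size of the dirty branches at $v$, omitting a largest one. It is $0$ if there are none.
\end{itemize}
If the split of $S$ has center $c$ and $A$ is a clean branch at $c$, let
\[\forced(S)=R\big(|A|,\,I(c,S)-|A|\big).\]
If $A$ is dirty, let $\forced(S)=0$. This part of the waste is matched by the optimum.

\begin{lemma}\label{lem:forced}
$\DC(G,\hat T)-\DC(G)\le\sum_S\big(\waste(S)-\forced(S)\big)$.
\end{lemma}
\begin{proof}
Fix $v$ and list $X_v$ in non-increasing order, with the element for $v$ last. Order subtrees of equal size by the time at which they cease to be clean branches at $v$. Suppose a split of $S$ with center $v$ cuts off a clean branch $A$. By Lemma~\ref{lem:center}, all other clean branches at $v$ in $S$ come after $A$ in the list. Hence $\forced(S)$ is at most the term of $A$ in $F(X_v)$. Different splits use different terms, so $\sum_S\forced(S)\le\sum_vF(X_v)$. Now apply \eqref{eq:entropy} and Lemma~\ref{lem:lower}.
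\qed\end{proof}

Call $\waste(S)-\forced(S)-|S|/6$ the \emph{excess} of the split of $S$. We want to show that the total excess is at most $0$. To this end, we let vertices make payments to each other.

Consider a split of $S$ with center $c$. For each $v\in S\setminus\{c\}$ such that $c$ lies in a clean branch $M$ at $v$, the vertex $c$ pays $v$ the amount
\[\tfrac14\big(I(v,S)-|M|\big).\]

\begin{lemma}\label{lem:pay}
If $c$ makes a payment at the split of $S$, then this is the first split with center $c$, and $d(c,S)=1$. The total amount paid is at most a quarter of the size of the dirty branch at $c$.
\end{lemma}
\begin{proof}
Since $c$ lies in a clean branch at one of its ancestors, $S$ contains $V_c$ and the parent of $c$. So no edge at $c$ has been deleted, and $S\setminus V_c$ is the only dirty branch at $c$. The payment to $v$ counts $v$ and the clean branches at $v$ not containing $c$. For different ancestors $v$ of $c$, these are disjoint subsets of $S\setminus V_c$.
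\qed\end{proof}

For $v\in S$, consider the splits of $S$ and of all clusters below it. Let $\debt(v,S)$ be the total excess of those with center $v$, plus what $v$ pays at these splits, minus what $v$ receives at them.

\begin{lemma}\label{lem:debt}
Let $S$ be a cluster, let $v\in S$, and let $d,I,J$ be the parameters of $(v,S)$. Then
\[\debt(v,S)\le\lambda_dI+\lambda_{d-1}J.\]
\end{lemma}
\begin{proof}
We use induction on $|S|$. For $S=\{v\}$ both sides are $0$. In each case below we choose a smaller cluster $S'\ni v$ and write $d',I',J'$ for the parameters of $(v,S')$.

\medskip
\emph{Case 1: The center of the split of $S$ is not $v$.}
Let $S'$ be the side containing $v$, and let $M$ be the branch at $v$ containing the center. If $M$ is dirty, then $v$ receives nothing and none of $d,I,J$ increases, so the induction hypothesis suffices.

Suppose $M$ is clean, and let $D$ be the total size of the dirty branches at $v$ in $S$. Then $I'=I-|M|$, $d'\le d+1$ and $J'\le D$. Lemma~\ref{lem:center} gives $|M|\ge I'+D$. Since $v$ receives $I'/4$ and $\lambda_{d+1}\le2\lambda_d+\frac14$, we get
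\[\debt(v,S)\le\big(\lambda_{d+1}-\tfrac14\big)I'+\lambda_dD\le\lambda_d(2I'+D)\le\lambda_dI.\]

\emph{Case 2: The center of the split of $S$ is $v$.}
Follow the clusters containing $v$ for as long as their splits have center $v$. This \emph{run} of $j\ge1$ splits cuts off branches $A_1,\dots,A_j$ and leaves a cluster $S'$. The vertex $v$ receives nothing during the run.

We partition $S$ into \emph{blocks}. The first $j$ blocks are $A_1,\dots,A_j$. If $S'=\{v\}$, then $S'$ is the last block. Otherwise the split of $S'$ has a center other than $v$, so there is a branch $M$ at $v$ in $S'$ with $|M|\ge|S'|/2$. In that case the last two blocks are $M$ and $S'\setminus M$. By Lemma~\ref{lem:center}, the block sizes are non-increasing in this order. Let $X$ be their multiset.

\emph{Mark} every block that contains a dirty branch. If $d'\ge2$, also mark both blocks of $S'$. At most $d$ blocks are marked in all. Let $Y$ be the multiset of sizes of the unmarked blocks.

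The blocks of $S'$ contribute zero terms to both $F(X)$ and $F(Y)$. Hence the total waste of the run is $F(X)$. Unmarked blocks consist only of clean branches and possibly $v$, so the values $\forced$ of the run sum to at least $F(Y)$. The $i$th cluster of the run has size $\int_0^\infty(N_X(\tau)-i+1)^+d\tau$. As $j\ge\max\{1,N_X(\tau)-2\}$, these $j$ integrands sum to at least $\kappa(N_X(\tau))$. The total excess $\xi$ of the run therefore satisfies
\begin{equation}\label{eq:run}
\xi\le F(X)-F(Y)-\frac16\int_0^\infty\kappa(N_X(\tau))\,d\tau.
\end{equation}

\emph{Case 2a: $d\le1$.}
Here $d'\le1$, so $\debt(v,S')\le0$ by induction. It remains to show that $\xi$ plus the payments of $v$ during the run is at most $0$. If $d=0$, then $X=Y$, and $v$ pays nothing by Lemma~\ref{lem:pay}.

If $d=1$, let $s$ be the size of the only marked block. By Lemma~\ref{lem:pay}, $v$ pays at most $s/4$. We have $s\le|A_1|\le|S|/2$, so the number $K$ in Lemma~\ref{lem:F}(b) is at least $2$. That lemma, Lemma~\ref{lem:num}(a) and Jensen's inequality give
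\[F(X)-F(Y)+\frac s4\le s\Big(\psi(K)+\frac14\Big)\le\frac s6\,\kappa(K)\le\frac16\int_0^s\kappa(N_X(\tau))\,d\tau.\]
Together with \eqref{eq:run}, this settles the case.

\medskip
\emph{Case 2b: $d\ge2$.}
By Lemma~\ref{lem:pay}, $v$ pays nothing, so $\debt(v,S)=\xi+\debt(v,S')$. Let $m(\tau)\le d$ and $z(\tau)$ count the marked and the unmarked blocks of size greater than $\tau$. Removing the marked sizes from $X$ one at a time with Lemma~\ref{lem:F}(b) yields
\[F(X)-F(Y)\le\int_0^\infty\sum_{i=1}^{m(\tau)}\psi(z(\tau)+i)\,d\tau.\]
By \eqref{eq:run} and Lemma~\ref{lem:num}(b),
\[\xi\le\lambda_d\int_0^\infty z(\tau)\,d\tau+\lambda_{d-1}\int_0^\infty(m(\tau)-3)^+d\tau.\]

Among the dirty branches of size greater than $\tau$, let $m_0(\tau)$ be cut off in the run and let $m_1(\tau)$ remain in $S'$. Then $m\le m_0+2$, and so
\[(m-3)^+\le(m_0-1)^+\le(m_0+m_1-1)^+-(m_1-1)^+.\]
The right side integrates to $J-J'$. The integral of $z$ is the total size of the unmarked blocks. It is at most $I$, and it equals $I-I'$ if $d'\ge2$.

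If $d'\le1$, we conclude from $\xi\le\lambda_dI+\lambda_{d-1}J$ and $\debt(v,S')\le0$. If $d'\ge2$, we add $\xi\le\lambda_d(I-I')+\lambda_{d-1}(J-J')$ to the inequality $\debt(v,S')\le\lambda_dI'+\lambda_{d-1}J'$, which holds by induction since $d'\le d$.
\qed\end{proof}

\begin{theorem}\label{thm:main}
Every balanced clustering $\hat T$ of an unweighted tree $G$ satisfies
\[\DC(G,\hat T)\le\tfrac65\cdot\DC(G).\]
\end{theorem}
\begin{proof}
In the cluster $V(G)$ each vertex $v$ has at most one dirty branch, so $\debt(v,V(G))\le0$ by Lemma~\ref{lem:debt}. When we sum over $v$, the payments cancel. Hence the total excess is at most $0$, and Lemma~\ref{lem:forced} gives
\[\DC(G,\hat T)-\DC(G)\le\frac16\sum_S|S|=\frac16\,\DC(G,\hat T).\]
Rearranging proves the theorem.
\qed\end{proof}

The factor cannot be replaced by one that tends to $1$, contrary to the conjecture in~\cite{HBBPT21}. The reason is that a single bad tree can be repeated at every scale.

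\begin{theorem}\label{thm:counter}
For every $t\ge1$ there is an unweighted tree $H_t$ on $56^t$ vertices such that every balanced clustering $\hat T$ of $H_t$ satisfies
\[\DC(H_t,\hat T)\ge\tfrac{105}{97}\cdot\DC(H_t).\]
\end{theorem}
\begin{proof}
We first build a tree $H$. Take a star on $14$ vertices and name two of its leaves $x,x'$. Take six stars on $7$ vertices, name a leaf $y_i$ in the $i$th of them, and name a second leaf $y_3'$ in the third. Add the six edges of the paths
\[x\,y_1\,y_2,\qquad x'\,y_3\,y_4,\qquad y_3'\,y_5\,y_6.\]
Every EPT of a star on $k$ vertices has value $2+3+\dots+k$. For $k=3,5,6,7,12,14$ this is $5,14,20,27,77,104$.

An edge that halves a tree exactly is its only most balanced edge. A balanced clustering of $H$ therefore deletes $x'y_3$, then $xy_1$ and $y_3'y_5$, and then $y_1y_2$, $y_3y_4$ and $y_5y_6$. This leaves the seven stars, so its value is
\[56+2\cdot28+3\cdot14+104+6\cdot27=420.\]
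Alternatively, detach the named leaves from the centers of their stars in the order $x',x,y_1,y_2,y_3',y_4,y_3,y_5,y_6$. These splits cost
\[56+27+15+9+29+14+8+15+9=182.\]
They leave one star on $12$ vertices, five on $6$, one on $5$ and three on $3$. Hence $\DC(H)\le182+77+100+14+15=388$.

Let $H_0$ be a single vertex. Obtain $H_t$ from $H$ by identifying each vertex of $H$ with one vertex of its own copy of $H_{t-1}$. Consider a connected union of at least two whole copies. There, an edge of $H$ has at least $56^{t-1}$ vertices on each side, whereas an edge inside a copy has fewer on one side. So every balanced clustering of $H_t$ begins with a balanced clustering of $H$, with all sizes multiplied by $56^{t-1}$, and continues inside the copies. By induction its value is $420\,t\,56^{t-1}$. Using the alternative clustering at every scale gives $\DC(H_t)\le388\,t\,56^{t-1}$, and $420/388=105/97$.
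\qed\end{proof}

\section{Sparsest Cuts in Edge-Weighted Trees}\label{sec:weighted}

We now allow arbitrary positive edge weights. The \emph{sparsity} of a partition $(A,B)$ of a connected set $S$ is the weight of the edges between $A$ and $B$, divided by $|A||B|$. A \emph{sparsest cut clustering} divides each cluster by a partition of minimum sparsity.

Such a partition cuts only one edge. To see this, let $a_e,b_e$ be the sizes of the sides of an edge $e$ in $G[S]$, and let $\varphi=\min_e w(e)/(a_eb_e)$. Suppose $(A,B)$ cuts a set $C$ of at least two edges. Each pair in $A\times B$ is separated by an edge of $C$, and some pair of vertices is separated by two. Thus $w(C)\ge\varphi\sum_{e\in C}a_eb_e>\varphi|A||B|$. Sparsest cut clusterings are therefore EPTs, and for unweighted trees they are exactly the balanced clusterings.

Define the \emph{price} of a connected set $S$ by
\[p(S)=\min_{e\in E(G[S])}w(e)\Big(\frac1{a_e}+\frac1{b_e}\Big),\]
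with $p(S)=\infty$ if $|S|=1$. Passing to a connected subset can only raise the price. Fix a sparsest cut clustering $\hat T$. For $q>0$, let $\Pi_q$ be the partition of $V(G)$ into the maximal clusters of $\hat T$ of price greater than $q$.

The split of $S$ along $e$ costs $w(e)|S|=p(S)a_eb_e$, that is, $p(S)$ for each pair that it separates. A pair is separated at a price greater than $q$ exactly if it lies within a member of $\Pi_q$. Consequently,
\begin{equation}\label{eq:price}
2\cdot\DC(G,\hat T)=\int_0^\infty\sum_{S\in\Pi_q}|S|(|S|-1)\,dq.
\end{equation}
Writing a greedy cost as a sum of prices follows the analysis of min-sum set cover by Feige, Lov\'asz and Tetali~\cite{FLT04}, where the ratio is also $4$. Here the optimum is a hierarchy rather than a sequence, and the next two lemmas deal with its branching.

For $Y\subseteq V(G)$, let $\partial(Y)$ be the total weight of the edges leaving $Y$, and put
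\[g_Y(q)=\begin{cases}4\,\partial(Y)^2/q^2&\text{if }|Y|=1,\\ 2|Y|^2+2\,\partial(Y)^2/q^2&\text{if }|Y|\ge2.\end{cases}\]

\begin{lemma}\label{lem:pairs}
For every $q>0$ and every partition $\mathcal P$ of $V(G)$ into connected sets,
\[\sum_{S\in\Pi_q}|S|(|S|-1)\le\sum_{Y\in\mathcal P}g_Y(q).\]
\end{lemma}
\begin{proof}
Fix $S\in\Pi_q$ with $s=|S|\ge2$. For an edge $e$ of $G[S]$ put $z_e=a_eb_e/s$. Then $\frac12\le z_e\le w(e)/q$. For a non-empty connected $P\subseteq S$, let $Z(P)$ be the sum of $z_f$ over the edges $f$ of $G[S]$ leaving $P$, and let $U(P)=|P|+Z(P)$. If $x_f$ vertices of $S$ lie beyond $f$ as seen from $P$, then $|P|+\sum_fx_f=s$, and hence
\[U(P)=s-\frac1s\sum_fx_f^2.\]

Divide $P$ into $P_1,P_2$ by deleting an edge $e$, where $P_1$ lies in the side of size $a_e$. Let $u_1=(a_e^2-\sum_fx_f^2)/s$, the sum being over the edges from $P_1$ to $S\setminus P$. Define $u_2$ likewise from $b_e$ and $P_2$. Then $0\le u_1\le a_e^2/s$ and $0\le u_2\le b_e^2/s$, so $u_1u_2\le z_e^2$. Moreover, $U(P_i)=u_i+2z_e$ and $U(P)=u_1+u_2+2z_e$. It follows that
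\[U(P_1)^2+U(P_2)^2-U(P)^2=4z_e^2-2u_1u_2\ge2z_e^2\ge\tfrac12.\]

Let $r$ of the sets $Y\cap S$ with $Y\in\mathcal P$ be non-empty. They are connected, so they arise from $S$ by $r-1$ such divisions. As $U(S)=s$, summing over these $r$ sets gives
\[s(s-1)\le\sum_Y\big(U(Y\cap S)^2-|Y\cap S|\big)-\frac{r-1}2.\]
If one of these $Y$ is a singleton, then $r\ge2$ and $(r-1)/2\ge r/4$, so we may subtract $\frac14$ from each term. For a singleton $Y$ we have $Z=Z(Y)\ge\frac12$, and its term becomes
\[Z^2+2Z-\tfrac14\le4Z^2\le g_Y(q).\]
A singleton meets only one $S$. For every other $Y$, we bound the term by $U(Y\cap S)^2$ and sum over $S$. Since $\sum_SU(Y\cap S)\le|Y|+\partial(Y)/q$, the result is at most $(|Y|+\partial(Y)/q)^2\le g_Y(q)$.
\qed\end{proof}

Let $T$ be an optimal EPT. For a cluster $Y$ of $T$, let $C(Y)$ be the total cost of the splits of $Y$ and of the clusters below it. Let $f_Y(q)$ be the minimum of $\sum_{Y'}g_{Y'}(q)$ over all partitions of $Y$ into clusters $Y'$ of $T$.

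\begin{lemma}\label{lem:integral}
For every cluster $Y$ of $T$ and every $q>0$,
\[\int_q^\infty f_Y(t)\,dt\le\frac{4\,\partial(Y)^2}{q}+8\,C(Y).\]
\end{lemma}
\begin{proof}
We use induction on $k=|Y|$. For $k=1$ equality holds. Otherwise, let $Y$ be split into $Y_1,Y_2$ along $e$, and put $\alpha=\partial(Y)$ and $\beta=\alpha+2w(e)$. The numbers $\partial(Y_1)$ and $\partial(Y_2)$ have sum $\beta$ and differ by at most $\alpha$. So their squares sum to at most $(\alpha^2+\beta^2)/2$.

Let $r=\max\{q,\beta/k\}$. Using $f_Y\le g_Y$ below $r$ and $f_Y\le f_{Y_1}+f_{Y_2}$ above $r$, we obtain
\[\int_q^\infty f_Y(t)\,dt\le\int_q^r\Big(2k^2+\frac{2\alpha^2}{t^2}\Big)dt+\frac{2(\alpha^2+\beta^2)}r+8C(Y_1)+8C(Y_2).\]
Now $4\alpha^2/q=\int_q^r4\alpha^2t^{-2}dt+4\alpha^2/r$, and $8kw(e)=4k(\beta-\alpha)$. It therefore suffices to show
\[\int_q^r\Big(2k^2-\frac{2\alpha^2}{t^2}\Big)dt+\frac{2(\beta^2-\alpha^2)}r\le4k(\beta-\alpha).\]
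The integrand is non-negative exactly for $t\ge\alpha/k$, and the range of integration is empty unless $r=\beta/k$. So the integral is at most the one over $[\alpha/k,\beta/k]$, which equals $2k\beta-4k\alpha+2k\alpha^2/\beta$. The second term is at most $2k\beta-2k\alpha^2/\beta$. These two bounds add up to $4k(\beta-\alpha)$.
\qed\end{proof}

\begin{theorem}\label{thm:four}
Every sparsest cut clustering $\hat T$ of an edge-weighted tree $G$ satisfies
\[\DC(G,\hat T)\le4\cdot\DC(G).\]
\end{theorem}
\begin{proof}
By \eqref{eq:price} and Lemma~\ref{lem:pairs}, $2\cdot\DC(G,\hat T)\le\int_0^\infty f_{V(G)}(q)\,dq$. Since $\partial(V(G))=0$, Lemma~\ref{lem:integral} with $q\to0$ bounds this integral by $8\cdot\DC(G)$.
\qed\end{proof}

The constant is best possible already for trees of diameter four. The construction imitates the tight instances for min-sum set cover~\cite{FLT04}: the algorithm removes single vertices from many groups, where it would be cheaper to remove whole groups.

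\begin{theorem}\label{thm:fourtight}
There are edge-weighted trees $G_k$ of diameter four such that, as $k\to\infty$, every sparsest cut clustering of $G_k$ has value at least $(4-o(1))\cdot\DC(G_k)$.
\end{theorem}
\begin{proof}
Start with a vertex $r$. For each $i\in\{1,\dots,k\}$ add $k$ stars of \emph{type} $i$. Such a star has a hub joined to $r$ with weight $1/i^2$, and leaves numbered $2,\dots,k$, where leaf $j$ is joined to the hub with weight $1/(i^2j)$.

For an upper bound on the optimum, delete the edges at $r$ in order of decreasing type. One of type $i$ is deleted in a cluster of size at most $ik^2+1$. Afterwards, clustering a star of type $i$ costs at most $k(\ln k)/i^2$. Hence
\[\DC(G_k)\le\sum_{i=1}^k\frac{k\,(ik^2+1+k\ln k)}{i^2}=(1+o(1))\,k^3\ln k.\]

Now let $\hat T$ be a sparsest cut clustering. Suppose that the cluster containing $r$ has size $s$, and that each star meeting it retains its hub and its leaves $2,\dots,j$, for some $j\ge1$ depending on the star. If $j\ge2$, the edge from the hub to $r$ has sparsity $1/(i^2j(s-j))$. This exceeds the sparsity $1/(i^2j(s-1))$ of the edge to leaf $j$, which is also lighter. Every other edge $e$ cuts off a single vertex and has sparsity $w(e)/(s-1)$. So the split deletes a lightest edge, removes one vertex, and leaves a cluster of the same form.

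The edges are thus deleted in non-decreasing order of weight, each in a cluster containing all remaining edges. If $\mu(p)$ is the number of edges of weight at least $p$, then
\[\DC(G_k,\hat T)\ge\frac12\sum_{e,f\in E(G_k)}\min\{w(e),w(f)\}=\frac12\int_0^\infty\mu(p)^2dp.\]
Let $p=1/(kt^2)$ with $1\le t\le k$. A star of type $i$, with its edge to $r$, contributes $\min\{k,\lfloor kt^2/i^2\rfloor\}$ edges to $\mu(p)$. Therefore
\[\mu(p)\ge k^2\Big(\int_1^k\min\{1,t^2/x^2\}\,dx-1\Big)=k^2\,(2t-2-t^2/k).\]
This is $(2-o(1))k^2t$, uniformly for $\ln k\le t\le k/\ln k$. Substituting, we get
\[\DC(G_k,\hat T)\ge\frac12\int_{\ln k}^{k/\ln k}(4-o(1))\,k^4t^2\cdot\frac{2\,dt}{kt^3}=(4-o(1))\,k^3\ln k,\]
as required.
\qed\end{proof}

\section{Conclusion}

Recursive cutting has three different ratios on trees. It is $3/2$ for balanced cuts with vertex weights~\cite{CJLM14,Hog24} and $4$ for sparsest cuts with edge weights, and it lies between $105/97$ and $6/5$ without weights. The substitution in the proof of Theorem~\ref{thm:counter} works for any tree, so the worst unweighted ratio is also the asymptotic one, and any single tree with a larger ratio would raise the lower bound. For the upper bound, a natural place to look for a gain is Lemma~\ref{lem:lower}, which takes no account of the branch leading from a vertex to its parent.

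For general edge-weighted graphs, Theorem~\ref{thm:fourtight} and~\cite{CKMM19} place the ratio of exact recursive sparsest cuts between $4$ and $27/4$. Both the monotonicity of prices and Lemma~\ref{lem:pairs} use that every edge of a tree is a cut by itself. Can graphs with cycles push the ratio above $4$?

\begin{thebibliography}{11}

\bibitem{BGKK23}
Berendsohn, B.A., Golinsky, I., Kaplan, H., Kozma, L.: Fast approximation of search trees on trees with centroid trees. In: ICALP 2023. arXiv:2209.08024

\bibitem{CC17}
Charikar, M., Chatziafratis, V.: Approximate hierarchical clustering via sparsest cut and spreading metrics. In: SODA 2017. arXiv:1609.09548

\bibitem{CJLM11}
Cicalese, F., Jacobs, T., Laber, E., Molinaro, M.: On the complexity of searching in trees and partially ordered structures. Theoretical Computer Science 412 (2011)

\bibitem{CJLM14}
Cicalese, F., Jacobs, T., Laber, E., Molinaro, M.: Improved approximation algorithms for the average-case tree searching problem. Algorithmica 68 (2014)

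\bibitem{CKMM19}
Cohen-Addad, V., Kanade, V., Mallmann-Trenn, F., Mathieu, C.: Hierarchical clustering: Objective functions and algorithms. Journal of the ACM 66 (2019). arXiv:1704.02147

\bibitem{Das16}
Dasgupta, S.: A cost function for similarity-based hierarchical clustering. In: STOC 2016. arXiv:1510.05043

\bibitem{FLT04}
Feige, U., Lov\'asz, L., Tetali, P.: Approximating min sum set cover. Algorithmica 40 (2004)

\bibitem{Hog24}
H{\o}gemo, S.: Tight approximation bounds on a simple algorithm for minimum average search time in trees. arXiv:2402.05560 (2024)

\bibitem{HBBPT21}
H{\o}gemo, S., Bergougnoux, B., Brandes, U., Paul, C., Telle, J.A.: On Dasgupta's hierarchical clustering objective and its relation to other graph parameters. In: FCT 2021. arXiv:2105.12093

\bibitem{LLM20}
Li, R., Liang, P., Mussmann, S.: A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In: SODA 2020. arXiv:1906.11385

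\bibitem{Szy26}
Szyfelbein, M.: Average case graph searching in non-uniform cost models. arXiv:2603.17916 (2026)

\end{thebibliography}

\end{document}
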